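# A Short Proof of Inverse Time Dependency in Multi-class Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chen, Chen and Yang bounded the time that a stochastic sub-gradient solver needs to reach a given multi-class generalization error, and their bound decreases as the training set grows. We give a short, self-contained proof of this theorem. Its main step writes the loss as a telescoping sum of Gaussian averages and controls each term by Jensen's inequality. No symmetrization, contraction inequality, covering number or peeling is needed. The proof covers the last iterate and every batch size. For multi-class logistic regression, SVM and perceptron, the statistical term is independent of the dimension and logarithmic in the number of classes.**

***Keywords*—multi-class learning; inverse dependency; stochastic sub-gradient descent; Gaussian smoothing**

## I. Introduction

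A larger training set has a smaller statistical error. If the target generalization error is fixed, this leaves more room for optimization error, and a stochastic solver can stop earlier. [2] made this precise for the binary SVM solver Pegasos [3]. Chen, Chen and Yang [1, Theorem 3] extended it to $K$ classes.

The argument in [1] combines a logarithmic regret bound [4] with the fast-rate theorem of [5], which rests on localized Rademacher complexity. Two of its steps need more work. The regret bound controls a random iterate, whereas the solver returns the last one. Also, [5] treats losses of one linear score, whereas here there are $K$ scores.

Later work supplies the tools. [6] bounds the last iterate. [7] gives a short proof of fast rates from symmetrization, contraction and McDiarmid's inequality, but extending it by vector contraction [8] multiplies the $1/N$ term by $K$. Stability bounds [9] pay the square root of the optimization error, which squares the iteration count. The closest work is [10]. It proves fast rates with logarithmic dependence on $K$ and applies them to this solver with batch size one, with a better dependence on the confidence than [1] claims. It relies on Rademacher bounds of the kind that [11] derives from covering numbers and the fat-shattering dimension.

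**Contributions** First, we replace this empirical process theory by one elementary lemma (Lemma 1), whose only concentration input is Hoeffding's lemma at a fixed predictor. Second, we shorten the last-iterate argument of [6]: keeping the strong convexity term removes the two auxiliary results it imports. Finally, we deduce the theorem with explicit constants, using the convexity device of [12] and [7].

The Gaussian change of measure in Lemma 1 comes from PAC-Bayesian margin bounds [13], and such arguments have been combined with chaining in [14], [15], [16]. Repeated Gaussian smoothing at one fixed variance is used for very smooth losses in [17]. Our addition is the dyadic decomposition in Eq.8, which we have not seen used for this purpose.

## II. Preliminaries

### A. Regularized Learning

The examples $z_i=(x_i,y_i)\in\mathbb R^d\times\{1,\dots,K\}$, $1\le i\le N$, are i.i.d. from a distribution $P$. A predictor is $w=(w_1,\dots,w_K)\in\mathbb R^{Kd}$, with Euclidean norm $\|w\|$, and its *scores* on $x$ are the numbers $w_k^\top x$. The loss $l(w;z)$ is measurable, with $l(0;z)$ integrable. For $\lambda>0$ put

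$$L(w)=\mathbb E_{z\sim P}\,l(w;z),\qquad F(w)=\frac\lambda2\|w\|^2+L(w),\qquad f(w)=\frac\lambda2\|w\|^2+\frac1N\sum_{i=1}^N l(w;z_i).$$

For a function $h(v,z)$ write

$$\Delta h(v)=\mathbb E_{z\sim P}\,h(v,z)-\frac1N\sum_{i=1}^N h(v,z_i),$$

so that $F-f=\Delta l$. If $|h|\le b$, Hoeffding's lemma gives, for fixed $v$ and real $\theta$,

$$\mathbb E\,e^{\theta\Delta h(v)}\le e^{\theta^2b^2/(2N)}.\tag{1}$$

Throughout, $\xi=(\xi_1,\dots,\xi_K)$ is a standard Gaussian vector in $\mathbb R^{Kd}$, independent of the data. It is used only in the analysis.

### B. Multi-class Logistic Regression, SVM and Perceptron

The three losses studied in [1] are

$$l_{LR}=\log\sum_k e^{w_k^\top x}-w_y^\top x,\qquad l_{SVM}=\max_k\{\mathbf 1_{k\ne y}+w_k^\top x\}-w_y^\top x,\qquad l_{Per}=\max_k w_k^\top x-w_y^\top x.$$

## III. The Main Results

We analyze the solver of [1] without modification.

> **Algorithm 1** (MCID Solver [1]). Set $w^{(0)}=0$. For $t=1,\dots,T$:
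>
> 1. Draw a fresh, uniformly random batch $A_t$ of $r$ training examples.
> 2. Let $v^{(t)}$ be the average over $z\in A_t$ of a sub-gradient of $l(\cdot\,;z)$ at $w^{(t-1)}$.
> 3. Set $w^{(t)}=w^{(t-1)}-\frac1{\lambda t}\big(\lambda w^{(t-1)}+v^{(t)}\big)$.
>
> Return $w^{(T)}$.

By induction,

$$w^{(t)}=-\frac1{\lambda t}\sum_{s=1}^t v^{(s)}.\tag{2}$$

As in [1], an iteration is charged $O(d^*rK)$ time, where $d^*$ is the number of nonzero features per example. For the three losses, this cost is achieved by storing the sum in Eq.2.

The main theorem says that, for any comparator $w'$, the solver reaches $L(w^{(T)})\le L(w')+\alpha$ with probability $1-\delta$ in time

$$\hat T=\tilde O\left(\frac{d^*rK/\delta}{(\alpha/\|w'\|)^2-\tilde O(1/N)}\right),\tag{3}$$

whenever the denominator is positive. Here $\tilde O$ hides logarithmic factors and constants of the loss. Theorem 3 states this explicitly.

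## IV. Analysis

We first compute the constants of the loss, then bound the optimization error, and finally prove Eq.3.

### A. Convexity & Boundedness

The two hypotheses of [1] are imposed for every $z$ in the support of $P$.

- Convexity: $l(\cdot\,;z)$ is convex.
- Boundedness: each of the $K$ blocks of every sub-gradient of $l(\cdot\,;z)$ has norm at most $C$.

**Theorem 1.** *Under these hypotheses there are constants $0<G\le M$ such that $l(\cdot\,;z)$ is $G$-Lipschitz and*

$$\mathbb E_\xi\,|l(w+\sigma\xi;z)-l(w;z)|\le M\sigma\qquad\text{for all }w\text{ and all }\sigma>0.\tag{4}$$

*(a) If $\|x\|\le R$, then $l_{LR}$, $l_{SVM}$ and $l_{Per}$ satisfy the hypotheses, with $G=\sqrt2R$ and $M=2R\sqrt{2\log(2K)}$.*

*(b) For any loss that depends on $w$ only through the scores, one can take $G=C\sqrt K$ and $M=CK$.*

*(c) For an arbitrary loss, one can take $G=C\sqrt K$ and $M=CK\sqrt d$.*

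*Proof:* (a) Maximum and log-sum-exp are convex, and their sub-gradients are probability vectors $p$. So the three losses are convex, and their sub-gradients have blocks $(p_k-\mathbf 1_{k=y})x$. This gives $C=R$ and $G=\sqrt2R$, and also $|l(w+v;z)-l(w;z)|\le2\max_k|v_k^\top x|$. Now use the standard bound $\mathbb E\max_k|\xi_k^\top x|\le R\sqrt{2\log(2K)}$.

(b), (c) Boundedness gives $|l(w+v;z)-l(w;z)|\le C\sum_k\|v_k\|$, and $\mathbb E\|\xi_k\|\le\sqrt d$. In case (b), we may replace $\xi_k$ by its projection onto the span of $x$, whose expected length is at most 1. ■

Section VI shows that a dependence on $d$ cannot be avoided in case (c).

### B. Convergence

**Theorem 2.** *For every training set, every batch size and every $T\ge1$,*

$$\mathbb E f(w^{(T)})-\min f\le\frac{6G^2\log(eT)}{\lambda T}.\tag{5}$$

*Proof:* Run the solver for $n=T+1$ steps. Put $c=2G^2/\lambda$ and $H_n=\sum_{t=1}^n1/t$. By Eq.2, the vector $g_t=\lambda w^{(t-1)}+v^{(t)}$ has norm at most $2G$. Its mean, given the earlier batches, is a sub-gradient of the $\lambda$-strongly convex function $f$ at $w^{(t-1)}$. So for any $u$ determined by those batches,

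$$\begin{aligned}\mathbb E\big[f(w^{(t-1)})-f(u)\big]&\le\mathbb E\Big[g_t^\top(w^{(t-1)}-u)-\frac\lambda2\|w^{(t-1)}-u\|^2\Big]\\&\le\frac{\lambda(t-1)}2\,\mathbb E\|w^{(t-1)}-u\|^2-\frac{\lambda t}2\,\mathbb E\|w^{(t)}-u\|^2+\frac ct,\end{aligned}\tag{6}$$

where the second line follows by expanding $\|w^{(t)}-u\|^2$. The distance terms telescope.

Let $a_t=\mathbb Ef(w^{(t-1)})-\min f$, and let $m_s$ be the average of $a_s,\dots,a_n$. Averaging Eq.6 over $1\le t\le n$ with $u=\arg\min f$ gives $m_1\le cH_n/n$. Averaging it over $s\le t\le n$ with $u=w^{(s-1)}$, the choice made in [6], gives $m_s-a_s\le c/s$. Hence, for $s<n$,

$$m_{s+1}-m_s=\frac{m_s-a_s}{n-s}\le\frac cn\Big(\frac1s+\frac1{n-s}\Big).$$

Summing over $s$ gives $a_n=m_n\le3cH_n/n\le3cH_T/T\le 3c\log(eT)/T$. ■

### C. Inverse Time Dependency

Fix $\delta\in(0,1)$ and put

$$\beta=\log(4/\delta)>1,\qquad\rho_N=2\log_2(8N)\sqrt{\beta/N}.$$

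Then $\rho_N^2=\tilde O(1/N)$, and $\rho_N$ is decreasing for $N\ge1$. The following lemma is the only statistical estimate we need.

**Lemma 1.** *Let $h(v,z)$ be measurable with $|h|\le1$, and suppose that $\mathbb E_\xi|h(v+\sigma\xi,z)-h(v,z)|\le\sigma$ for all $v$, $z$ and $\sigma>0$. Then with probability at least $1-\delta/2$,*

$$\Delta h(v)<\rho_N\qquad\text{for all }\|v\|\le1.\tag{7}$$

*Proof:* Let $J=\lfloor\log_2N\rfloor+1$ and $\sigma_j=2^{-j/2}$. Define the smoothing operator $S_jg(v,z)=\mathbb E_\xi\,g(v+\sigma_j\xi,z)$. Put $\psi_0=h$ and $\psi_j=h-S_jh$ for $j\ge1$, so that $|\psi_j|\le\sigma_j$ for all $j$. Gaussian variances add, so $S_jS_j=S_{j-1}$ and $S_j\psi_j=S_jh-S_{j-1}h$ for $j\ge1$. Therefore

$$h=\psi_J+\sum_{j=0}^JS_j\psi_j.\tag{8}$$

Let $\phi_j=2^j\sqrt{\beta N}\,\Delta\psi_j$ and $Y_j=\mathbb E_\xi\,e^{\phi_j(\sigma_j\xi)}$. By Eq.1 and Fubini's theorem, $\mathbb EY_j\le e^{2^j\beta/2}$. By Markov's inequality, $\log Y_j\le\frac32\cdot2^j\beta$ for all $j$, outside an event of probability at most $\sum_{j\ge0}e^{-2^j\beta}\le2e^{-\beta}=\delta/2$.

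Fix a training set outside this event, and let $\|v\|\le1$. Translating the Gaussian variable by $v/\sigma_j$ and applying Jensen's inequality gives

$$\log Y_j=\log\mathbb E_\xi\exp\Big(\phi_j(v+\sigma_j\xi)-\frac{v^\top\xi}{\sigma_j}-\frac{\|v\|^2}{2\sigma_j^2}\Big)\ge2^j\Big(\sqrt{\beta N}\,\Delta(S_j\psi_j)(v)-\frac12\Big).$$

Comparing the two bounds on $\log Y_j$ gives $\Delta(S_j\psi_j)(v)\le2\sqrt{\beta/N}$. Also $\Delta\psi_J(v)\le2\sigma_J<2\sqrt{\beta/N}$. Adding the $J+2\le\log_2(8N)$ terms of Eq.8 proves Eq.7. ■

We can now prove the main theorem. Parts (i) and (ii) are explicit forms of Eq.20 and Eq.19 of [1], respectively.

**Theorem 3.** *Let $l$ satisfy convexity and boundedness, let $G$ and $M$ be as in Theorem 1, and let $w'$ be any predictor.*

*(i) Fix $\lambda>0$ and $\epsilon\ge0$. With probability at least $1-\delta/2$, every $\hat w$ with $f(\hat w)\le\min f+\epsilon$ satisfies*

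$$L(\hat w)\le L(w')+\frac\lambda2\|w'\|^2+2\epsilon+\frac{2M^2\rho_N^2}\lambda.\tag{9}$$

*(ii) Let $B\ge\|w'\|$ be positive, let $\alpha>2BM\rho_N$, and set $\lambda=\alpha/B^2$. For every batch size $r$ and every $T$ with*

$$\frac T{\log(eT)}\ge Q:=\frac{48G^2/\delta}{(\alpha/B)^2-4M^2\rho_N^2},\tag{10}$$

*Algorithm 1 satisfies $L(w^{(T)})\le L(w')+\alpha$ with probability at least $1-\delta$. In particular, the runtime bound in Eq.3 holds.*

*Proof:* (i) Let $w^*$ minimize $F$, and put

$$\gamma=2\epsilon+2M^2\rho_N^2/\lambda,\qquad D=\sqrt{2\gamma/\lambda}.$$

None of these depends on the training set. Let $h(v,z)$ be the truncation to $[-1,1]$ of

$$\frac{l(w^*+Dv;z)-l(w^*;z)}{MD}.$$

Truncation is 1-Lipschitz, so Lemma 1 applies by Eq.4. Since $G\le M$, nothing is truncated when $\|v\|\le1$. Thus with probability at least $1-\delta/2$,

$$F(w)-F(w^*)<f(w)-f(w^*)+MD\rho_N\qquad\text{whenever }\|w-w^*\|\le D.\tag{11}$$

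On this event, suppose that $F(\hat w)>F(w^*)+\gamma$. By continuity, some $w$ on the segment from $w^*$ to $\hat w$ has $F(w)=F(w^*)+\gamma$. Strong convexity of $F$ gives $\|w-w^*\|\le D$, and convexity of $f$ gives $f(w)\le f(w^*)+\epsilon$. Then Eq.11 yields

$$\gamma<\epsilon+MD\rho_N\le\epsilon+\frac{M^2\rho_N^2}\lambda+\frac{\lambda D^2}4=\gamma,$$

a contradiction. So $L(\hat w)\le F(\hat w)\le F(w^*)+\gamma\le F(w')+\gamma$, which is Eq.9.

(ii) Take $\epsilon=12G^2\log(eT)/(\delta\lambda T)$. By Theorem 2 and Markov's inequality, $f(w^{(T)})\le\min f+\epsilon$ with probability at least $1-\delta/2$. Hence Eq.9 holds for $\hat w=w^{(T)}$ with probability at least $1-\delta$. Our choice of $\lambda$ and Eq.10 give

$$\frac\lambda2\|w'\|^2\le\frac\alpha2,\qquad2\epsilon+\frac{2M^2\rho_N^2}\lambda\le\frac{(\alpha/B)^2}{2\lambda}=\frac\alpha2.$$

The least $T$ satisfying Eq.10 is $O(1+Q\log(2+Q))$, and $Q$ decreases with $N$. Multiplying by the cost $O(d^*rK)$ of an iteration and taking $B=\|w'\|$ gives Eq.3. If $w'=0$, the starting point already meets the target. ■

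## V. Conclusion

Inverse time dependency for multi-class learning follows from two telescoping sums. The sum over iterations in Eq.6 bounds the optimization error of the last iterate. The sum over Gaussian variances in Eq.8 bounds the statistical error. For the three losses of [1], the $\tilde O(1/N)$ term in Eq.3 is explicitly

$$4M^2\rho_N^2=\frac{128R^2\log(2K)\,\log_2^2(8N)\,\log(4/\delta)}N.$$

## VI. Discussion & Future Work

Our constants are independent of $d$ for every loss of the scores, which is the linear prediction setting of [1]. Convexity and boundedness alone do not give a dimension-free Eq.9, even for the output of Algorithm 1. The following adaptation of a construction in [18] shows this. It is not needed for the proofs above.

Let $b\in\{0,1\}^d$ have $b_1=0$ and independent fair bits elsewhere, and let $x=b/\sqrt d$. Writing $u=w_1$, take

$$l(w;z)=\Big(\sum_jb_j\min\{0,u_j+\tau\}^2\Big)^{1/2}+\tau^2b^\top u+\max_ju_j.$$

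For small $\tau>0$, this loss satisfies both hypotheses with $C=3$. Run the solver with $r=N=T$ and $\lambda=T^{-1/2}>\tau$, breaking ties in the maximum by least index.

If $d$ is large, then with probability at least $0.99$ more than $T$ coordinates are *unseen*, meaning zero in every training example. By induction from Eq.2, the seen coordinates of $u$ lie in $(-\tau,0)$ after each step, the first term of $l$ contributes no gradient, and step $t$ selects the $t$-th unseen coordinate. As $\tau\to0$, the output tends to the vector equal to $-T^{-1/2}$ on those $T$ coordinates and zero elsewhere. Since $\sqrt a\ge a$ on $[0,1]$, its limiting expected loss is at least $(T-1)/(2T)$. But $L(0)=0$, so Theorem 2 and a dimension-free Eq.9 would bound this loss by $\tilde O(T^{-1/2})$.

The factor $\log_2^2(8N)$ in our bound comes from adding the scales of Eq.8 separately. It is absorbed by the $\tilde O$ in Eq.3, and it is unnecessary for a single score [5]. We leave open whether an equally short argument removes it while keeping the logarithmic dependence on $K$.
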